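# Decentralized TD Tracking for Q-Learning and its Critical Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Lu, Giannakis, Tesauro and Sun proposed decentralized temporal-difference (TD) tracking to evaluate a policy with a stepsize and a limiting error that, at a given spectral gap, do not depend on the number $N$ of agents. We determine how far this independence extends from evaluation to control. The setting is tabular Q-learning with their tracker, shared transitions, private rewards in $[0,1]$, discount factor $\gamma\in(0,1)$, and lazy symmetric weights with spectral gap at least $\delta$, where $\delta\le 1/10$. For synchronous updates with exact expectations and large $N$, the stepsize threshold below which all instances with at most $N$ agents remain bounded is

$$\Theta\Big(\delta\,\big(\log(2/\gamma)/\log N\big)^{3/2}\Big),$$

with absolute constants. Divergence is exponential. It occurs from the zero initialization on 6-regular expanders, with state and action spaces that grow with $N$. On somewhat larger networks it also occurs for deterministic transitions and an open set of rewards, and hence for the sampled synchronous algorithm. Conversely, a stepsize of order $\delta$ is safe on every sample path if the number of actions, or the number of entries updated per step, is bounded.

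## 1 Introduction

In cooperative multi-agent reinforcement learning (RL), agents observe a common environment, receive private rewards, and communicate over a graph. The simplest decentralized methods combine a local update with neighbor averaging. For policy evaluation by TD learning, their finite-time behavior was studied in [4, 13]. Wang et al. [15] added gradient tracking (see, e.g., [12]) and reported a stepsize range and a limiting error that do not deteriorate with the number of agents. They closed by suggesting the use of tracking in more general multi-agent RL problems. A TD tracker for directed graphs has since been developed [17].

Optimization theory suggests that a network should restrict the stepsize of a tracker only through its spectrum. The analyses in [7, 1] have this form, and [1] gives matching lower bounds on the spectral dependence of the error. Known losses of stability in large consensus networks are also spectral: they arise when Laplacian eigenvalues approach zero [14].

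The basic control algorithm, Q-learning, contracts in the maximum norm rather than a Euclidean one. Its decentralized versions have been analyzed asymptotically [6] and in finite time [9]. They use averaging without tracking, and the iterates in [9] are bounded on every network once the stepsize is at most the smallest self-weight. We are not aware of an earlier stability threshold or divergence example for tabular Q-learning with tracking.

This paper shows that the spectral gap does not suffice to choose a stable stepsize for that algorithm. With stepsize $\alpha$ and lazy symmetric weights of gap $\delta$, the results are as follows.

- Let $L$ be the smallest of the number of agents, the number of actions, and the number of entries updated per step. A stepsize of order $\delta/\max\{2,\log L\}^{3/2}$ keeps the agents close to centralized Q-learning on every sample path (Theorem 1).
- For $\delta\le1/10$ and small $\alpha/\delta$, the smallest network on which the exact synchronous iteration can diverge has $\exp\{\Theta((\delta/\alpha)^{2/3}\log(2/\gamma))\}$ agents (Theorem 2 and Corollary 1).
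- With $\log(1/(\alpha\gamma))$ in place of $\log(2/\gamma)$, networks of this size admit divergence with deterministic transitions, for an open set of rewards (Theorem 3).

These results do not contradict [15], which concerns a fixed policy. They locate the point at which its independence of $N$ ends.

Several tools are borrowed. Unrolling a tracker into a convolution is standard, and the case $q=2$ of (6) below is essentially [1, Lem. 7]. Lemma 1 is a discrete-time counterpart of the analyticity theorem in [10]. Its proof uses two-point inequalities [2, 16], in the spirit of [8]. We also use spherical functions on a regular tree, which can be bounded even for nonreal eigenvalues [5]. Finally, a filter with large maximum-norm gain is known to be destabilized by some small feedback [3]. Our main task is to realize such feedback by *one Bellman operator, the same for all agents*, and to reach the unstable trajectory from zero.

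**Notation.** For $f\in\mathbb C^N$, let $\|f\|_q=(N^{-1}\sum_n|f(n)|^q)^{1/q}$. Matrices carry the induced norm, and $\|\cdot\|_\infty$ of a table is its largest absolute entry. We write $\Pi=I-N^{-1}\mathbf 1\mathbf 1^\top$, and a bar denotes an average over agents. Adding a scalar to an array adds it to every entry. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute.

## 2 Preliminaries

### 2.1 Multi-agent MDPs and Q-learning

Consider a Markov decision process (MDP) with finite state space $\mathcal S$, finite joint action space $\mathcal A$, transition kernel $P$, and discount factor $\gamma\in(0,1)$. Agent $n$ has a reward table $r^n\in[0,1]^{\mathcal S\times\mathcal A}$. Put $(MQ)(s)=\max_aQ(s,a)$. The agents seek the solution of $Q^*=\bar r+\gamma PMQ^*$. At time $t$, agent $n$ forms the increment

$$g_t^n(Q)=D_t\big(r_t^n+\gamma P_tMQ-Q\big).\tag{1}$$

**Assumption 1** (*Shared data*). *All agents use the same transition kernel $P_t$ and the same diagonal matrix $D_t$. The entries of $D_t$ and $r_t^n$ lie in $[0,1]$, and at most $B\ge1$ entries of $D_t$ are nonzero.*

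This covers three usual regimes.

- *Single trajectory:* $D_t$ selects the visited state-action pair, so $B=1$.
- *Sampled synchronous:* $D_t=I$, $r_t^n=r^n$, and each row of $P_t$ is a point mass at a state drawn from the corresponding row of $P$.
- *Exact synchronous:* $D_t=I$, $r_t^n=r^n$, and $P_t=P$.

The last two coincide when transitions are deterministic. Centralized Q-learning on the same data is $Q^c_{t+1}=Q^c_t+\alpha\bar g_t(Q^c_t)$, with $Q^c_0=0$.

### 2.2 The communication network

**Assumption 2** (*Lazy symmetric mixing*). *The matrix $W$ is nonnegative, symmetric and stochastic, with $W_{nn}\ge1/2$. It satisfies $\|W\Pi\|_2\le1-\delta$ for some $\delta\in(0,1]$.*

## 3 Q-learning with tracking

### 3.1 The algorithm

Let $Q_t$ and $G_t$ be the arrays whose $n$-th rows are $Q_t^n$ and $g_t^n(Q_t^n)$. We study

$$Q_{t+1}=WQ_t+\alpha\Psi_t,\qquad \Psi_{t+1}=W\Psi_t+G_{t+1}-G_t,\qquad Q_0=0,\quad\Psi_0=G_0.\tag{2}$$

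This is recursion (12) of [15] with the increments (1), after removing its idle first step. For $|\mathcal A|=1$ it is tabular TD tracking. Unrolling (2) gives

$$Q_t=\alpha\sum_{\tau=1}^tK_\tau G_{t-\tau},\qquad K_1=I,\quad K_{t+1}=W^t-t(I-W)W^{t-1}.\tag{3}$$

### 3.2 The linear part of the recursion

When $D_t=I$, eliminating $\Psi_t$ shows that each column of $Q_t$ is the output $Y_t$ of the filter

$$Y_{t+1}=2WY_t-W^2Y_{t-1}+\alpha(X_t-Y_t)-\alpha(X_{t-1}-Y_{t-1}),\tag{4}$$

started from $Y_0=Y_{-1}=X_{-1}=0$. The input $X_t\in\mathbb R^N$ is the corresponding column of the array with rows $r^n_t+\gamma P_tMQ^n_t$. We write

$$Y_t=(H*X)_t=\sum_{\tau=1}^tH_\tau X_{t-\tau},\qquad H(z)=\sum_{\tau\ge1}z^{-\tau}H_\tau.\tag{5}$$

Each $H_\tau$ is a polynomial in $W$, and $H_\tau\mathbf 1=\alpha(1-\alpha)^{\tau-1}\mathbf 1$.

**Lemma 1** (Analyticity). *Under As. 2, $\|t(I-W)W^{t-1}\|_q\le\sqrt{q-1}$ for all $t\ge1$ and $q\ge2$.*

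**Lemma 2** (Gain of the tracker). *Under As. 2, for every $q\ge2$,*

$$\alpha\sum_{\tau\ge1}e^{\delta\tau/(4q)}\|K_\tau\Pi\|_q\le\kappa_q:=20\,\alpha q^{3/2}/\delta.\tag{6}$$

*Suppose also that $\alpha\le\delta/340$, so that $q_0:=(\delta/(120\alpha))^{2/3}\ge2$. Then*

$$\sum_{\tau\ge1}e^{\delta\tau/(4q)}\|H_\tau\Pi\|_q\le1/5\qquad(2\le q\le q_0).\tag{7}$$

*In this case $H(z)$ converges for $|z|\ge1$, and*

$$\big[(z-W)^2+\alpha(z-1)\big]H(z)=\alpha(z-1)I,\qquad H(1)=N^{-1}\mathbf 1\mathbf 1^\top.\tag{8}$$

The two lemmas are proved in Appendices D and E. The exponent $3/2$ has two sources. Disagreement in $\|\cdot\|_q$ can persist for $q/\delta$ steps, and the differencing in the tracker costs a further $\sqrt q$.

## 4 Stability on every sample path

A maximum over $|\mathcal A|$ columns costs a factor $|\mathcal A|^{1/q}$ in $\|\cdot\|_q$. Balancing this cost against (6) leads to our first result, proved in Appendix A.

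**Theorem 1.** *Let As. 1 and 2 hold, and put $L=\min\{N,|\mathcal A|,B\}$. Suppose that $\kappa_q(1+\gamma L^{1/q})\le1/2$ for some $q\ge2$. Then, for every data sequence and all $t,s,a$,*

$$\Big(\frac1N\sum_{n}\big|Q_t^n(s,a)-Q_t^c(s,a)\big|^q\Big)^{1/q}\le\frac{2\kappa_qL^{1/q}}{1-\gamma}.\tag{9}$$

*In particular, the iterates are bounded. In the exact synchronous regime, every $Q_t^n$ converges geometrically to $Q^*$.*

**Remark 1.** With $q=\max\{2,\log L\}$, it suffices that $\alpha\le\delta/(150q^{3/2})$. The right side of (9) is then at most $110\,\alpha q^{3/2}/(\delta(1-\gamma))$. Thus independence of $N$ holds for policy evaluation ($|\mathcal A|=1$) and for control along a single trajectory ($B=1$). Any counterexample needs many actions and many simultaneous updates.

## 5 Divergence on large expanders

Throughout this section, $0<\delta\le1/10$ and $0<\alpha\le c_0\delta$, where $c_0\le1/340$ is a sufficiently small absolute constant. Define $\sigma$, $\varepsilon$ and $k$ by

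$$\sigma=4\delta,\qquad\alpha=8\sigma\varepsilon^3,\qquad k=\lceil\varepsilon^{-2}\rceil.$$

### 5.1 Networks, waves and orbits

We use the following theorem of [11]. For every large prime $\ell\equiv1\pmod4$, there is a connected 6-regular Cayley graph with at most $\ell^3$ vertices and girth at least $2\log_5\ell$. Its adjacency eigenvalues other than $\pm6$ have modulus at most $2\sqrt5$.

Such a prime lies in $[x,2x]$ for all large $x$. Hence for every $R\ge1$ there is such a graph $\mathcal G_R$ with girth greater than $8R$ and $\log N\le CR$. Let $T$ be its adjacency matrix divided by $6$, and set

$$W=I-\sigma(I-T).\tag{10}$$

Since $\sqrt5/3<3/4$, this matrix satisfies As. 2. Its eigenvalues are at least $1/5$.

The next lemma provides a weak input, applied far from a vertex, whose output peaks at that vertex. Part (c) says that the input is locally close to a small multiple of another such output.

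**Lemma 3** (Focusing waves). *There is an absolute constant $C_0$ with the following property. Let $\Lambda\ge4$ be an integer, $R=\Lambda k$, and $\vartheta=C_0e^{-\Lambda/2}$. Let $W$ be given by (10) on a 6-regular graph of girth greater than $8R$, and let*

$$|z-(1-\mathrm i\sigma\varepsilon)|\le\sigma\varepsilon^2/2.\tag{11}$$

*Put $\Delta(m,n)=\min\{1,\varepsilon^2\operatorname{dist}(m,n)\}$. There are vectors $F_v,U_v\in\mathbb C^N$, indexed by the vertices, such that:*

*(a) $[(z-W)^2+\alpha(z-1)]F_v=\alpha(z-1)U_v$. Moreover, $|U_v|\le\vartheta$, and $U_v$ vanishes beyond distance $3R$ from $v$.*

*(b) $F_v(v)=1$ and $|F_v(n)|\le1-\Delta(v,n)/5$ for all $n$.*

*(c) For all $v,m$ there are a vertex $v'$ and $c\in\mathbb C$, with $|c|\le\vartheta$, such that $|U_v(n)-cF_{v'}(n)|\le\vartheta\Delta(m,n)$ for all $n$.*

Let $P$ be a kernel on finite sets $\mathcal S_0,\mathcal A_0$. An *orbit* for $P$ is a sequence of arrays $\hat Y_t,\hat V_t\in\mathbb R^{N\times\mathcal S_0}$, $t\ge1$, together with scalars $e_t\ge0$, that satisfies two conditions for $t\ge2$. First, (4) holds with $(Y,X)=(\hat Y,\hat V)$. Second,

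$$\gamma\max_{a\in\mathcal A_0}(P\hat Y_t^n)(s,a)=\hat V_t^n(s)+e_t\ge0\qquad\text{for all }n,s.\tag{12}$$

Private rewards can place the algorithm on any orbit in two steps.

**Lemma 4** (Reaching an orbit). *Let $W$ be as in (10), and fix an orbit for $P$. Add an absorbing state $\dagger$, and an action "exit" leading to it. There are real rewards for which the exact synchronous iteration has the following properties for all $n$ and $s\in\mathcal S_0$. At $t=1$, exit is the unique greedy action. For $t\ge2$,*

$$Q_t^n(s,\mathrm{exit})\le-1,\qquad Q_t^n(s,a)=\gamma(P\hat Y_t^n)(s,a)+\gamma c_t\quad(a\in\mathcal A_0),$$

*where the $c_t\ge0$ are scalars.*

Appendices F and G contain the proofs of Lemmas 3 and 4.

Allowing real rewards loses no generality. Adding one constant to all rewards adds a common scalar to all entries of $Q_t$. Multiplying the rewards by a positive number multiplies $Q_t$ by that number. We may therefore move the rewards into $(0,1)$ while only rescaling the differences between agents.

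### 5.2 Exact synchronous updates

**Theorem 2.** *Let $\gamma\in(0,1)$, $0<\delta\le1/10$ and $0<\alpha\le c_0\delta$. There is a 6-regular network satisfying As. 2, with*

$$\log N\le C(\delta/\alpha)^{2/3}\log(2/\gamma),$$

*and an MDP with $3N+1$ states, at most $N^2$ actions and rewards in $[0,1]$, on which the exact synchronous iteration diverges. Specifically, for some instance-dependent $c>0$,*

$$\|Q_t^n-Q_t^m\|_\infty\ge c\,\big(1+\delta^{1/3}\alpha^{2/3}/6\big)^t\qquad\text{for all }n\ne m,\ t\ge2.$$

The proof is in Appendix B.

Fix $\delta$ and $\gamma$. Let $N^*(\alpha)$ be the least number of agents for which some exact synchronous instance satisfying As. 1 and 2 has unbounded iterates. Let $\alpha^*(N)=\inf\{\alpha>0:N^*(\alpha)\le N\}$.

**Corollary 1.** *Under the conditions of Theorem 2,*

$$\tfrac1{25}(\delta/\alpha)^{2/3}\log(2/\gamma)\le\log N^*(\alpha)\le C(\delta/\alpha)^{2/3}\log(2/\gamma).$$

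*Consequently, $\alpha^*(N)=\Theta\big(\delta(\log(2/\gamma)/\log N)^{3/2}\big)$ once $\log N/\log(2/\gamma)$ exceeds an absolute constant.*

Indeed, $\kappa_{q_0}=1/6$, so Theorem 1 applies whenever $\log N\le q_0\log(2/\gamma)$. Since $120^{2/3}<25$, this gives the lower bound. Theorem 2 gives the upper bound, and solving both for $\alpha$ gives the last assertion.

**Remark 2.** On the instance of Theorem 2, and with the same stepsize, TD tracking converges for every fixed policy by Theorem 1. Q-learning with plain averaging, $Q_{t+1}=WQ_t+\alpha G_t$, stays in $[0,1/(1-\gamma)]$ because $W-\alpha I$ is nonnegative. Divergence thus needs both tracking and maximization. Duplicating actions does not affect the iteration, so one may take $|\mathcal A|=2^N$, that is, two actions per agent.

### 5.3 Sampled synchronous updates

The MDP in Theorem 2 has random transitions and precisely chosen rewards. The next result, proved in Appendix C, removes both features at the price of a larger network.

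**Theorem 3.** *Let $\gamma\in(0,1)$, $0<\delta\le1/10$ and $0<\alpha\le c_0\delta$. There are a 6-regular network satisfying As. 2, a deterministic transition kernel, and $\lambda>1$, with*

$$\log(N|\mathcal S||\mathcal A|)\le C(\delta/\alpha)^{2/3}\log\frac1{\alpha\gamma},$$

*such that the following holds. For every reward array in a nonempty open subset of $(0,1)^{N\times\mathcal S\times\mathcal A}$, the sampled synchronous iteration satisfies $\|Q_t^n-Q_t^m\|_\infty\ge c\lambda^t$ for some $c>0$, all $n\ne m$ and all $t\ge2$.*

## 6 Closing discussion

Tracking extends from evaluation to tabular control with a stepsize independent of $N$ when few actions are available or few entries change at once. In the exact synchronous regime, a worst-case loss of order $(\log N)^{3/2}$ is necessary and sufficient.

For the sampled synchronous regime, with $\delta$ and $\gamma$ fixed, our results place the threshold between the orders $(\log N)^{-3/2}$ and $(\log\log N/\log N)^{3/2}$. We have not closed this gap. The constants are not optimized, and the networks in the examples are very large.

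The obstruction comes from feeding bootstrapped values into the tracker. Suppose that a synchronous method tracks only the rewards, through $Z_{t+1}=WZ_t+r_{t+1}-r_t$ with $Z_0=r_0$, and uses $Z_t^n$ as the reward in Q-learning with plain averaging. Then $Z_t$ is bounded, and for $\alpha\le1/2$,

$$\|Q_{t+1}\|_\infty\le(1-\alpha(1-\gamma))\|Q_t\|_\infty+\alpha\|Z_t\|_\infty.$$

That method remains bounded on networks of every size.

---

# Supplementary Material

## A Proof of Theorem 1

For an array $X$ with columns $X(i)\in\mathbb R^N$, $i\in\mathcal S\times\mathcal A$, define

$$[X]=\max_i\|X(i)\|_q\quad\text{if }L<B,\qquad [X]=\Big(\frac1B\sum_i\|X(i)\|_q^q\Big)^{1/q}\quad\text{if }L=B.$$

In both cases $\|X(i)\|_q\le L^{1/q}[X]$. Applying $D_t$ to every row of $X$ produces an array of norm at most $\min\{[X],\max_i\|X(i)\|_q\}$.

Let $x_t=[\Pi Q_t]$. For every state $s$,

$$\big\|\big(MQ_t^n(s)-M\bar Q_t(s)\big)_n\big\|_q\le\big\|\max_a|\Pi Q_t(s,a)|\big\|_q\le L^{1/q}x_t.\tag{13}$$

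For the second inequality, bound the maximum of $q$-th powers by their sum if $L=B$ or $L=|\mathcal A|$. Otherwise $L=N$, and we use $\max_n|f(n)|\le N^{1/q}\|f\|_q$.

Subtract the common row $D_t(\gamma P_tM\bar Q_t-\bar Q_t)$ from $G_t$. This leaves $\Pi G_t$ unchanged, and the remaining array has rows

$$D_t\big(r_t^n+\gamma P_t(MQ_t^n-M\bar Q_t)-(Q_t^n-\bar Q_t)\big).$$

By (13) and convexity, its norm is at most $1+(1+\gamma L^{1/q})x_t$. Hence (3) and (6) give $x_t\le\kappa_q+\frac12\max_{j<t}x_j$. Since $x_0=0$, we have $x_t\le2\kappa_q$ for all $t$.

The average obeys $\bar Q_{t+1}=\bar Q_t+\alpha\bar G_t$. Put $E_t=\|\bar Q_t-Q_t^c\|_\infty$, and let $d$ be the $i$-th diagonal entry of $D_t$. The hypothesis implies $\alpha<1$, so (13) yields

$$|\bar Q_{t+1}(i)-Q^c_{t+1}(i)|\le(1-\alpha d)E_t+\alpha d\gamma\big(E_t+2\kappa_qL^{1/q}\big).$$

By induction, $E_t\le2\gamma\kappa_qL^{1/q}/(1-\gamma)$. Adding $\|\Pi Q_t(i)\|_q\le2\kappa_qL^{1/q}$ proves (9). Boundedness follows because $0\le Q^c_t\le1/(1-\gamma)$.

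In the exact regime the rewards are constant. Since $\sum_{\tau\le t}K_\tau\Pi=tW^{t-1}\Pi\to0$, their contribution to $\Pi Q_t$ is $-\alpha\sum_{\tau>t}K_\tau\Pi r$. Its norm is at most $\kappa_qe^{-\delta t/(4q)}$. The same induction, now using the weights in (6), gives $x_t\le2\kappa_qe^{-\delta t/(4q)}$. Finally,

$$\|\bar Q_{t+1}-Q^*\|_\infty\le(1-\alpha(1-\gamma))\|\bar Q_t-Q^*\|_\infty+\alpha\gamma L^{1/q}x_t,$$

which proves geometric convergence. ∎

## B Proof of Theorem 2

Take $z=1-\mathrm i\sigma\varepsilon+\sigma\varepsilon^2/2$. Then

$$|z|\ge1+\sigma\varepsilon^2/2\ge1+\delta^{1/3}\alpha^{2/3}/6.$$

Choose an integer $4\le\Lambda\le C\log(2/\gamma)$ with $\vartheta\le\gamma/80$, and apply Lemma 3 on $\mathcal G_R$. The bound on $N$ follows from $\log N\le C\Lambda k$.

*The MDP.* The states in $\mathcal S_0$ are pairs $(v,\omega)$, where $v$ is a vertex and $\omega^3=1$. The actions in $\mathcal A_0$ are pairs $(m,\zeta)$, where $m$ is a vertex, $\zeta^J=1$, and $J=\lceil8/\varepsilon\rceil<N$.

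For $|b|\le1/2$, the weights $(1+2\operatorname{Re}(b/\omega'))/3$ define a probability law with mean $b$ on the cube roots of unity $\omega'$. Given a state $(v,\omega)$ and an action $(m,\zeta)$, take $v',c$ from Lemma 3(c). The next state is

- $(m,\omega')$, where $\omega'$ has mean $\zeta/2$, with probability $1/2$;
- $(v',\omega')$, where $\omega'$ has mean $2\omega c/\gamma$, with probability $1/2$.

*The orbit.* Set

$$\hat Y_t^n(v,\omega)=\operatorname{Re}\big(z^t\omega F_v(n)\big),\quad\hat V_t^n(v,\omega)=\operatorname{Re}\big(z^t\omega U_v(n)\big),\quad e_t=\frac\gamma4\max_\zeta\operatorname{Re}(z^t\zeta).$$

Recursion (4) holds by Lemma 3(a). Since $\cos(\pi/J)\ge1-\varepsilon^2/10$, we have $e_t\ge\frac\gamma4|z|^t(1-\varepsilon^2/10)$. In particular, $\hat V_t+e_t\ge0$. By construction,

$$\gamma(P\hat Y_t^n)\big((v,\omega),(m,\zeta)\big)=\operatorname{Re}\Big(z^t\Big[\frac\gamma4\zeta F_m(n)+\omega cF_{v'}(n)\Big]\Big).\tag{14}$$

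If $m=n$, then $cF_{v'}(n)=U_v(n)$. The maximum of (14) over $\zeta$ is then exactly $\hat V_t^n(v,\omega)+e_t$.

If $m\ne n$, put $\Delta=\Delta(m,n)\ge\varepsilon^2$. By Lemma 3(b) and (c), expression (14) is at most

$$\hat V_t^n(v,\omega)+\frac\gamma4|z|^t\Big(1-\frac\Delta5+\frac\Delta{20}\Big)\le\hat V_t^n(v,\omega)+e_t-\frac{\gamma\varepsilon^2}{80}|z|^t.$$

Thus (12) holds, and Lemma 4 applies.

*Separation.* Fix a state in $\mathcal S_0$, a time $t\ge2$, and two agents $n\ne m$. Each prefers its own greedy action to that of the other by at least $\gamma\varepsilon^2|z|^t/80$. Their tables therefore differ by at least this amount on one of the two actions. Normalizing the rewards completes the proof. ∎

## C Proof of Theorem 3

Put $x=1/(\alpha\gamma)$. For $j=1,2$, let $\Lambda_j=\lceil C_j\log x\rceil$, $R_j=\Lambda_jk$, and $\vartheta_j=C_0e^{-\Lambda_j/2}$. We choose the absolute constants in the order $C_1$, then $C_2\ge C_1$, then $c_0$.

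Use the Cayley graph $\mathcal G_{R_2}$. Its vertices form a group $G$ with identity $\mathrm{id}$, and $W$ commutes with left translations. We have $\varepsilon^{-2}\le3x^{2/3}$ and $x\ge10/c_0$. Taking $c_0$ small therefore makes $x$ large and $\log N\le x$. Fix a prime $p\in[x^3,2x^3]$.

By (7) with $q=2$, each entry of $H_\tau$ is at least $\alpha(1-\alpha)^{\tau-1}/N-e^{-\delta\tau/8}$. Now $1-\alpha\ge e^{-\delta/16}$, and $e^{\delta\tau/16}\ge e^{x^2}>N/\alpha$ for $\tau>p$. Hence

$$H_\tau\text{ has positive entries for all }\tau>p.\tag{15}$$

Let $\Gamma=\mathbb Z_p\times G$, with identity $o$. For $\lambda\ge1$ and $f:\Gamma\to\mathbb R$, define

$$(\mathcal H_\lambda f)(t,n)=\sum_{\tau\ge1}\lambda^{-\tau}\sum_mH_\tau(n,m)f(t-\tau,m).$$

This operator commutes with left translations of $\Gamma$. By (7), its norm on $\ell_q(\Gamma)$ is at most $2$ for $2\le q\le q_0$. In particular, each of its rows has squared Euclidean norm at most $4$. Write $a_\lambda(y)$ for the coefficient of $f(y)$ in $(\mathcal H_\lambda f)(o)$.

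*Step 1: a set with positive feedback of total weight one.* Choose $C_1$ so that $\vartheta_1\le1/(20x)$. Apply Lemma 3 with $\Lambda_1$ and $z=1-\mathrm i\sigma\varepsilon$. By (8), $H(z)U_{\mathrm{id}}=F_{\mathrm{id}}$. Evaluating at $\mathrm{id}$ gives

$$\sum_{\tau\ge1}\sum_{m\in\mathcal B}|H_\tau(\mathrm{id},m)|\ge20x,$$

where $\mathcal B$ is the ball of radius $3R_1$ about $\mathrm{id}$. For each $m$, (8) gives $\sum_\tau H_\tau(\mathrm{id},m)=1/N>0$. The positive entries in this double sum therefore total at least $10x$. By (15) and the row sums of $H_\tau$, those with $\tau>p$ total at most $1$.

Call $y=(-\tau,m)$ *good* if $1\le\tau\le p$, $m\in\mathcal B$, and $H_\tau(\mathrm{id},m)>0$. By (15), every term in the series for $a_\lambda(y)$ is then positive. The sum of $a_1$ over good points is thus at least $10x-1$.

Points with $a_1(y)>\alpha$ contribute at most $4/\alpha\le4x$. The remaining good points contribute more than $x\ge1/\gamma$. Adding them one at a time, we obtain a set $\mathcal E$ of good points with $1<\gamma\sum_{\mathcal E}a_1\le1+\alpha$. On $\mathcal E$ we have $a_\lambda\le a_1/\lambda$. By continuity, there is $\lambda\in(1,1+\alpha]$ with

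$$\gamma\sum_{y\in\mathcal E}a_\lambda(y)=1.\tag{16}$$

Furthermore, $|\mathcal E|\le p\,6^{3R_1+1}$ and $R_1/q_0=O(\Lambda_1)$. Thus $|\mathcal E|^{1/q_0}\le x^{C_3}$, where $C_3$ depends only on $C_1$. The $\ell_{q_0}$ bound then shows that

$$\|\mathcal H_\lambda f\|_\infty\le2x^{C_3}\quad\text{if }|f|\le1\text{ and }f\text{ vanishes outside }\mathcal E.\tag{17}$$

*Step 2: two binary patterns.* Let $\omega$ be a multiple of $2\pi/p$ nearest to $-\sigma\varepsilon$. Then $e^{\mathrm i\omega}\ne1$. The number $z=\lambda e^{\mathrm i\omega}$ satisfies (11), because

$$\alpha+\pi/p+\sigma^2\varepsilon^2/2\le16\sigma\varepsilon^3+\sigma\varepsilon^2/5\le\sigma\varepsilon^2/2.$$

Apply Lemma 3 with this $z$ and with $\Lambda_2$. Define

$$u(t,n)=\frac{\operatorname{Re}(e^{\mathrm i\omega t}U_{\mathrm{id}}(n))}{2\vartheta_2},\qquad\text{so that}\qquad(\mathcal H_\lambda u)(t,n)=\frac{\operatorname{Re}(e^{\mathrm i\omega t}F_{\mathrm{id}}(n))}{2\vartheta_2}.$$

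Since $p$ is prime, $\cos\omega t\le1-8/p^2$ for $t\ne0$ in $\mathbb Z_p$. For $n\ne\mathrm{id}$ we have $|F_{\mathrm{id}}(n)|\le1-\varepsilon^2/5$. Both bounds are at most $1-2x^{-6}$. Hence the value of $\mathcal H_\lambda u$ at $o$ exceeds all its other values by at least $x^{-6}/\vartheta_2$.

Choose independent bits $f(y)$ with means $1/2+u(y)$. By Hoeffding's inequality,

$$\Pr\big(\|\mathcal H_\lambda(f-1/2-u)\|_\infty>x\big)\le2pNe^{-x^2/2}<1.$$

Fix an outcome outside this event. For $b\in\{0,1\}$, let $f_b$ equal $b$ on $\mathcal E$ and $f$ elsewhere. The operator $\mathcal H_\lambda$ maps constants to constants. By (17), for large $C_2$ and all $y\ne o$,

$$(\mathcal H_\lambda f_b)(o)-(\mathcal H_\lambda f_b)(y)\ge x^{-6}/\vartheta_2-2x-4x^{C_3}\ge2/\gamma.$$

Put $e_*=\gamma(\mathcal H_\lambda f_0)(o)$. Together with (16), this gives

$$\gamma(\mathcal H_\lambda f_b)(o)=e_*+b,\qquad\gamma(\mathcal H_\lambda f_b)(y)\le e_*-1\quad(y\ne o).\tag{18}$$

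The mean of $\mathcal H_\lambda f_0$ is a positive multiple of the mean of $f_0$, so it is nonnegative. The maximum at $o$ is strict, so $e_*>0$.

*Step 3: the MDP and its orbit.* Let $\mathcal S_0=\Gamma\times\{0,1\}$ and $\mathcal A_0=\Gamma$. Action $y'$ at state $(y,b)$ leads to the state $(y',f_b(y^{-1}y'))$. Writing $g=(t\bmod p,n)$, set

$$\hat V_t^n(y,b)=\lambda^tf_b(y^{-1}g),\qquad\hat Y_t^n(y,b)=\lambda^t(\mathcal H_\lambda f_b)(y^{-1}g),\qquad e_t=e_*\lambda^t.$$

For every integer $t$ we have $\hat Y_t=\sum_{\tau\ge1}H_\tau\hat V_{t-\tau}$, with absolute convergence. Hence (4) holds.

By (18), the value of $\gamma P\hat Y_t^n$ at action $g$ is $\hat V_t^n(y,b)+e_t$. At every other action it is smaller by at least $\lambda^t$. Thus (12) holds and Lemma 4 applies. The bound on $N|\mathcal S||\mathcal A|$ follows from $\log N\le CR_2$ and $p\le2x^3$.

*Step 4: perturbing the rewards.* Change each reward supplied by Lemma 4 by at most $\iota$. In this step, the constants in $O(\cdot)$ may depend on the instance, but not on $t$ or $\iota$. For $\rho\ge1$, we use the implication

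$$X_t=\gamma(H*X)_t+O(\iota\rho^t)\quad\Longrightarrow\quad X_t=O(\iota\rho^t).\tag{19}$$

It follows by treating the mean of $X_t$ and $\Pi X_t$ separately. The respective loop gains are at most $\gamma$ and $1/5$.

The vector of values $MQ_t^n(\dagger)$ satisfies $X_t=\gamma(H*X)_t+\max_a(H*r(\dagger,a))_t$. By (19) with $\rho=1$, it changes by $O(\iota)$. Hence so do all exit entries.

Consider next the perturbed iteration in which, on $\mathcal S_0$, every maximum is replaced by evaluation at the unperturbed greedy action. Let $\tilde V_t$ be the change in the selected values, and put $\tilde Y=H*\tilde V$. Define

$$\xi_t^n=\gamma\tilde Y_t^n(g,0),\qquad d_t^n=\gamma\big(\tilde Y_t^n(g,1)-\tilde Y_t^n(g,0)\big).$$

Both vanish for $t\le1$. For all $t$,

$$\tilde V_t^n(y,b)=\xi_t^n+f_b(y^{-1}g)\,d_t^n+O(\iota).\tag{20}$$

Since $f_1-f_0$ is the indicator of $\mathcal E$, it follows that

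$$d_t^n=\gamma\sum_{\tau=1}^t\ \sum_{m:\,(-\tau,n^{-1}m)\in\mathcal E}H_\tau(\mathrm{id},n^{-1}m)\,d_{t-\tau}^m+O(\iota).$$

All these coefficients are positive. By (16),

$$\lambda^{-t}\|d_t\|_\infty\le\max_{j<t}\lambda^{-j}\|d_j\|_\infty+O(\iota\lambda^{-t}).$$

As $\lambda>1$, we get $d_t=O(\iota\lambda^t)$. Then (20) gives $\xi_t=\gamma(H*\xi)_t+O(\iota\lambda^t)$, so $\xi_t=O(\iota\lambda^t)$ by (19). Every entry of $Q_t$ therefore changes by $O(\iota\lambda^t)$.

On $\mathcal S_0$, the unperturbed greedy action wins by a positive margin at $t=1$, and by at least $\min\{1,e_*\}\lambda^t$ at $t\ge2$. For small $\iota$, half of each margin survives at all times. By induction on $t$, the modified iteration is then the true perturbed iteration.

The agents separate as in Appendix B. Normalizing the rewards gives the required open set. ∎

## D Proof of Lemma 1

Bonami's two-point inequality [2] states that, for real $x,y$ and $q\ge2$,

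$$\Big(\frac{|x+y|^q+|x-y|^q}2\Big)^{2/q}\le|x|^2+(q-1)|y|^2.$$

It also holds for complex $x,y$. Indeed, at fixed moduli, convexity of $u\mapsto u^{q/2}$ makes the left side largest when $x$ and $y$ are collinear over the reals.

Let $\rho\in\mathbb C$ with $|\rho|\le(q-1)^{-1/2}$. Since $|x|^2+|y|^2$ is the average of $|x\pm y|^2$, the inequality above and the power mean inequality give

$$|x+\rho y|^q+|x-\rho y|^q\le|x+y|^q+|x-y|^q.\tag{21}$$

The matrix $S=2W-I$ is nonnegative, symmetric and stochastic. For $W_\rho=W+\rho(I-W)$,

$$(W_\rho f)(n)=\sum_mS_{nm}\Big(\frac{f(n)+f(m)}2+\rho\,\frac{f(n)-f(m)}2\Big).$$

Apply Jensen's inequality, sum over $n$, pair the terms $(n,m)$ and $(m,n)$, and use (21). The result is $\|W_\rho\|_q\le1$.

Thus the matrix polynomial $\rho\mapsto W_\rho^t$ has norm at most $1$ on the disc $|\rho|\le(q-1)^{-1/2}$. Its derivative at zero is $t(I-W)W^{t-1}$, so Cauchy's estimate proves the claim. ∎

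## E Proof of Lemma 2

The operator $W^t\Pi$ has norm at most $e^{-\delta t}$ on $\ell_2$ and at most $2$ on $\ell_\infty$. Riesz–Thorin interpolation gives $\|W^t\Pi\|_q\le2e^{-2\delta t/q}$.

For $t\ge1$ and $j=\lceil t/2\rceil$, Lemma 1 yields

$$\|t(I-W)W^{t-1}\Pi\|_q\le2\|j(I-W)W^{j-1}\|_q\,\|W^{t-j}\Pi\|_q\le4\sqrt q\,e^{-\delta(t-1)/q}.$$

Since $\delta/q\le1/2$, we obtain $\|K_{t+1}\Pi\|_q\le9\sqrt q\,e^{-\delta t/q}$ for all $t\ge0$. Using $(1-e^{-u})^{-1}\le1+1/u$, the sum in (6) is at most

$$9\sqrt q\,e^{1/8}\Big(1+\frac{4q}{3\delta}\Big)\le\frac{20q^{3/2}}\delta.$$

As in (3), the filter satisfies $Y=\alpha K*(X-Y)$. Therefore $H_\tau=\alpha K_\tau-\alpha\sum_{j=1}^{\tau-1}K_jH_{\tau-j}$. Every partial sum $\Sigma$ of (7) thus obeys $\Sigma\le\kappa_q(1+\Sigma)$. For $q\le q_0$ we have $\kappa_q\le1/6$, which gives (7).

Convergence of $H(z)$ follows from (7) and the formula for $H_\tau\mathbf 1$. Transforming (4) gives the first identity in (8). At $z=1$ it reads $(I-W)^2H(1)=0$, so $H(1)\Pi=0$. Together with $H(1)\mathbf 1=\mathbf 1$, this gives the second. ∎

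## F Proof of Lemma 3

*The wave number.* Write $z=1+\sigma z_1$, where $z_1=-\mathrm i\varepsilon+\theta\varepsilon^2$ and $|\theta|\le1/2$. Let $d=2(1+\mathrm i)\varepsilon^2+O(\varepsilon^3)$ be a square root of $-8\varepsilon^3z_1$. Then $\sigma^2d^2=-\alpha(z-1)$. Put

$$\ell=d-z_1=\mathrm i\varepsilon+(2+2\mathrm i-\theta)\varepsilon^2+O(\varepsilon^3).$$

Near zero, $1-(5e^{-\xi}+e^\xi)/6=\frac23\xi-\frac12\xi^2+O(|\xi|^3)$. By the inverse function theorem, this function takes the value $\ell$ at a point $\xi=\frac32\ell+\frac{27}{16}\ell^2+O(\varepsilon^3)$. Hence

$$\beta:=\operatorname{Re}\xi=\Big(\frac{21}{16}-\frac32\operatorname{Re}\theta\Big)\varepsilon^2+O(\varepsilon^3)\in[\varepsilon^2/2,\,3\varepsilon^2].$$

Set $\mu=e^{-\xi}$. Then $(5\mu+\mu^{-1})/6=1-\ell$, and $1/2\le\beta k\le4$.

*The spherical function and part (b).* On the infinite rooted 6-regular tree, choose a uniformly random ray from the root. For a vertex $n$ at depth $|n|$, let $Z(n)$ count the edges shared by the ray and the path from the root to $n$.

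At every vertex, the function $|n|-2Z(n)$ decreases by one along one edge and increases by one along the other five. Thus $\mu^{|n|-2Z(n)}$ is an eigenfunction of neighbor averaging, with eigenvalue $1-\ell$. Its expectation is a radial eigenfunction $\varphi(|n|)$ with $\varphi(0)=1$.

Since $\Pr(Z\ge j)\le5^{1-j}/6$ for $j\ge1$,

$$\mathbb Ee^{2\beta Z}\le1+\frac{e^{2\beta}-1}{6(1-e^{2\beta}/5)}=1+\frac{5\beta}{12}+O(\beta^2)\le e^{\beta/2}.$$

Consequently, for $j\ge1$,

$$|\varphi(j)|\le e^{-\beta(j-1/2)}\le e^{-\varepsilon^2j/4}\le1-\tfrac15\min\{1,\varepsilon^2j\}.$$

Fix once and for all a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\chi_R(j)=\chi(j/R)$, $F(j)=\chi_R(j)\varphi(j)$, and $F_v(n)=F(\operatorname{dist}(v,n))$. This proves (b).

The radial eigenvalue recursion has characteristic roots $\mu$ and $\nu=1/(5\mu)$, with $|\nu|\le1/4$. Using $\varphi(1)=1-\ell$, we also obtain

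$$\varphi(j)=A\mu^j+(1-A)\nu^j,\qquad A=\frac{1-\ell-\nu}{\mu-\nu}=1+O(\varepsilon).\tag{22}$$

*Part (a).* Define $U_v$ by the equation in (a). With $E=T-(1-\ell)I$, we have $z-W=\sigma(d-E)$, so

$$U_v=\frac{(E^2-2dE)F_v}{8\varepsilon^3z_1}.$$

The ball of radius $4R-1$ about $v$ is a tree, so this expression can be computed radially. Thus $U_v(n)=U(\operatorname{dist}(v,n))$ for a function $U$. Since $E\varphi=0$, this function vanishes outside $[R-1,2R+1]$.

For $j\ge1$ and any sequence $f$, we have $E(\mu^jf)(j)=\mu^j(\mathcal Df)(j)$, where

$$(\mathcal Df)(j)=\frac{5\mu}6\big(f(j+1)-f(j)\big)-\frac1{6\mu}\big(f(j)-f(j-1)\big).$$

For $j\ge2$, the first term of (22) therefore contributes $A\mu^ju(j)$ to $U(j)$, where

$$u=\frac{\mathcal D^2\chi_R-2d\,\mathcal D\chi_R}{8\varepsilon^3z_1}.$$

The function $u$ is supported in $[R-1,2R+1]$. For $i\le3$, the $i$-th differences of $\chi_R$ are $O(R^{-i})=O(\varepsilon^{2i})$. Since $|z_1|\ge\varepsilon/2$ and $d=O(\varepsilon^2)$, we get $u(j)=O(1)$ and $u(j+1)-u(j)=O(\varepsilon^2)$.

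For $j\ge2$, the contribution of the second term of (22) is supported in the same interval. Its size is $O(\varepsilon^{-4}4^{-R})$. This is $O(\varepsilon^2e^{-\Lambda/2})$, because $4^{-R}=e^{-R}(e/4)^R$ and $R\ge\max\{\Lambda,\varepsilon^{-2}\}$.

As $|\mu|^R\le e^{-\Lambda/2}$, we conclude that for all $j\ge0$,

$$|U(j)|\le Ce^{-\Lambda/2},\qquad|U(j+1)-\mu U(j)|\le C\varepsilon^2e^{-\Lambda/2}.\tag{23}$$

This proves (a).

*Part (c).* Since $|\mu|^{-k}\le e^4$, iterating (23) gives

$$|U(j+h)-\mu^hU(j)|\le C\varepsilon^2|h|e^{-\Lambda/2}\qquad(|h|\le k,\ j\ge0,\ j+h\ge0).\tag{24}$$

Let $j=\operatorname{dist}(v,m)$. If $U(j)=0$, take $c=0$ and $v'=m$. The claim follows from (24) when $\operatorname{dist}(m,n)\le k$, and from (23) otherwise.

If $U(j)\ne0$, then $R-1\le j\le2R+1$. Let $v'$ be the vertex at distance $2k$ from $m$ on the shortest path to $v$, and put $c=U(j)/F(2k)$. Since $3k\le R$, (22) shows that $|F(2k)|$ is bounded below by a positive absolute constant, and that

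$$F(2k+h)/F(2k)=\mu^h+O(4^{-k})=\mu^h+O(\varepsilon^2)\qquad(|h|\le k).\tag{25}$$

In particular, $|c|\le Ce^{-\Lambda/2}$. There are three cases.

- If $n=m$, then $U_v(n)=cF_{v'}(n)$.
- If $1\le\operatorname{dist}(m,n)\le k$, the shortest path from $n$ to $v$ passes through $v'$. Hence $\operatorname{dist}(v,n)=j+h$ and $\operatorname{dist}(v',n)=2k+h$ for the same $h$, with $|h|\le\operatorname{dist}(m,n)$. By (24) and (25), the error is at most $C\varepsilon^2\operatorname{dist}(m,n)e^{-\Lambda/2}$.
- If $\operatorname{dist}(m,n)>k$, the error is at most $Ce^{-\Lambda/2}$, by (23) and $|F|\le1$.

Taking $C_0$ large enough proves (c). ∎

## G Proof of Lemma 4

The matrix $W(2I-W)$ is invertible. Hence there are arrays $Y_1,E\in\mathbb R^{N\times\mathcal S_0}$ with

$$2WY_1+E=\hat Y_2,\qquad W^2Y_1+E=W^2\hat Y_1+\alpha(\hat V_1-\hat Y_1).\tag{26}$$

Put $\rho=Y_1/\alpha$ and $V^\circ=Y_1+E/\alpha$. Feed the filter (4) with the inputs

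$$\rho,\quad\rho+V^\circ,\quad\rho+\hat V_2,\quad\rho+\hat V_3,\quad\dots\tag{27}$$

Its output at time $1$ is $Y_1$, and $\rho$ cancels from every later step. The first equation in (26) makes the output at time $2$ equal to $\hat Y_2$. The second makes the output at time $3$ equal to $\hat Y_3$. By (4), the output is then $\hat Y_t$ for all $t\ge2$.

Choose a scalar $b_1\ge0$ so large that every entry of $V^\circ+b_1$ exceeds every entry of the tables $\gamma PY_1^n$. For $s\in\mathcal S_0$ and $a\in\mathcal A_0$, define

$$r^n(s,a)=\gamma(P\rho^n)(s,a),\qquad r^n(s,\mathrm{exit})=\frac{V^{\circ,n}(s)+b_1}\alpha,\qquad r^n(\dagger,\cdot)=-r_\dagger,$$

where $r_\dagger>0$ is chosen below. Let $V_t^n=MQ_t^n$. We have $V_0=0$ and $Q_1=\alpha r$. On $\mathcal S_0$, exit is therefore the unique greedy action at time $1$, and $V_1=V^\circ+b_1$.

At $\dagger$ all agents and actions agree. For $t\ge1$,

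$$V_t^n(\dagger)=-r_\dagger\,\frac{1-(1-\alpha(1-\gamma))^t}{1-\gamma}\le-\alpha r_\dagger.$$

By Lemma 2, the response of the filter to the exit rewards is bounded by a constant $C'$ that is independent of $t$ and $r_\dagger$. Thus $Q_t^n(s,\mathrm{exit})\le C'-\gamma\alpha^2r_\dagger$ for $t\ge2$. Choose $r_\dagger$ to make this at most $-1$.

On $\mathcal S_0\times\mathcal A_0$, linearity gives $Q_t^n=\gamma PY_t^n$, where $Y=H*(\rho+V)$. Define nonnegative scalars by

$$c_1=0,\qquad c_{t+1}=(1-\alpha)c_t+\alpha b_t\quad(t\ge1),\qquad b_t=\gamma c_t+e_t\quad(t\ge2).$$

Adding the scalars $0,b_1,b_2,\dots$ to the inputs (27) adds $c_t$ to the output at time $t$.

We show by induction that, on $\mathcal S_0$ and for $t\ge2$,

$$Y_t=\hat Y_t+c_t,\qquad V_t=\hat V_t+b_t.$$

The first identity at time $t$ follows from the values of $V$ at earlier times. By (12), the best action in $\mathcal A_0$ then has value $\hat V_t+e_t+\gamma c_t=\hat V_t+b_t\ge0$. This exceeds the value of exit, which gives the second identity. The first identity yields the stated formula for $Q_t^n$. ∎
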